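# Lower Bounds for Rank Strategies in the Modified Newton Method for Systems of Nonlinear Equations with Singular Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deuflhard's modified Newton method handles an ill-conditioned Jacobian by lowering its pseudo-rank. We study how many steps this device needs to halve the residual. The systems are of arbitrary dimension, have a bounded Lipschitz Jacobian $J$, possibly singular, and satisfy $\|J^TF\|\ge\varepsilon\|F\|$ on the initial level set. The Levenberg-Marquardt method needs $O(\varepsilon^{-2})$ steps. If the pseudo-rank is realized by column pivoting of the unscaled Jacobian, no bound in terms of $\varepsilon$ exists: for a fixed $\varepsilon$, there are systems of dimension $O(m^2)$ on which every choice of ranks and damping factors in $(0,1]$ needs $e^{\sqrt m/3}$ steps. With the singular value decomposition, a cutoff rule with monotone residuals has worst-case order $\varepsilon^{-4}$ at best, and the best possible strategy has exact order $\varepsilon^{-2}\log(1/\varepsilon)$.

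## 1. Introduction

Two remedies are widely used when Newton's method meets a nearly singular Jacobian. The Levenberg-Marquardt method shifts the small singular values. The other remedy replaces the Jacobian by a matrix of lower rank and applies the pseudoinverse (Ben-Israel [3], Deuflhard [8]; for a local theory see Zeng [18]). In [8] the rank is selected by an *a-priori* test on the pivots, and *a posteriori* when the damping factor becomes too small. A comparison lemma there shows that a lower rank admits a larger theoretical damping factor. We ask how much any such strategy can achieve.

Let $F:\mathbb R^n\to\mathbb R^n$ have the Jacobian $J$. Norms are Euclidean or spectral. For $1\le s\le\operatorname{rank}J$ put

$$\Delta x^{(s)}:=-(\Pi_sJ)^\dagger F, \tag{1.1}$$

where $\Pi_s$ is one of two orthogonal projectors.

- For the *pivoting correction* of [8], it projects onto the span of the first $s$ columns selected by the rule of Businger/Golub [4]. No rescaling is applied.
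- For the *spectral correction*, it projects onto the span of the first $s$ left singular vectors.

For $s=\operatorname{rank}J$ both give the *untruncated* correction $-J^\dagger F$. A *run* is any sequence

$$x_{k+1}=x_k+\lambda_k\Delta x_k^{(s_k)},\qquad 0<\lambda_k\le1. \tag{1.2}$$

The numbers $s_k,\lambda_k$ may be chosen with complete knowledge of $F$. In particular, the natural monotonicity test of [8] is admitted. A run is *monotone* if $\|F(x_k)\|$ never increases. Its *cost* is the first $k$ with $\|F(x_k)\|\le\frac12\|F(x_0)\|$.

The global convergence theorem of [8] assumes $\|J^{-1}\|\le\beta$. To give rank reduction a role, we retain only a consequence of this assumption, the gradient inequality of Polyak [14] with $\varepsilon=1/\beta$.

(1.3) **Standard Assumptions.** *For $0<\varepsilon<1$, the class $\mathcal F(\varepsilon)$ consists of the pairs $(F,x_0)$, of any dimension, such that*

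I. *$\|J(x)\|\le1$ and $\|J(x)-J(x')\|\le\|x-x'\|$ for all $x,x'$, and $0<\|F(x_0)\|\le1$;*

II. *$\|J(x)^TF(x)\|\ge\varepsilon\|F(x)\|$ whenever $\|F(x)\|\le\|F(x_0)\|$.*

Every such system has a solution (§ 3). For small $\varepsilon$ the worst-case costs are as follows.

| Correction | Rank | Damping | Cost on $\mathcal F(\varepsilon)$ |
|---|---|---|---|
| Levenberg-Marquardt | – | – | $O(\varepsilon^{-2})$ |
| pivoting | best possible | best possible | unbounded |
| spectral | best possible | best possible | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| spectral | best fixed relative cutoff | best monotone | $\Theta(\varepsilon^{-4})$ |
| spectral | best fixed relative cutoff | best possible | $\Omega(\varepsilon^{-3})$, $O(\varepsilon^{-4})$ |

The main examples have singular Jacobians and large dimension. If $\|J^{-1}\|\le1/\varepsilon$, damping alone achieves $O(\varepsilon^{-2})$ (Polyak/Tremba [15]).

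Earlier counterexamples concern particular step rules (Powell [16], Ascher/Osborne [2], Cartis/Gould/Toint [6]). The lower bounds of Carmon et al. [5] and Yudin/Gasnikov [17] concern broad classes of methods, whereas ours separate rank reduction from regularization. Kahan [10] showed that column pivoting can miss a small singular value (see also [7]). For a linear system this causes no delay in exact arithmetic, since one untruncated step gives the least squares solution. Our first example makes the defect persist along every run.

In § 2 the best spectral correction is compared with the Levenberg-Marquardt correction, which leads to the upper bounds of § 3. A common construction for the examples is given in § 4. It is applied to column pivoting in § 5, to arbitrary spectral strategies in § 6, and to the two selection rules of [8] in § 7. The letters $c,C$ denote positive absolute constants whose values may change.

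## 2. A Comparison with the Levenberg-Marquardt Correction

Put $H:=J^TJ$ and $g:=J^TF$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $J$, with left and right singular vectors $u_i,v_i$. The spectral correction is $-\sum_{i\le s}v_iv_i^Tg/\sigma_i^2$. The pivoting correction is the solution of least norm of

$$(H\Delta x+g)_i=0\quad\text{for the first $s$ pivot indices } i. \tag{2.1}$$

Each pivot column has maximal distance from the span of its predecessors. Thus both corrections depend only on $(H,g)$, and a common positive factor does not change them.

We use the majorant of Nesterov [12]. Let $\mu:=\|F(x)\|>0$. Assumption I gives

$$\|F(x+h)\|\le\|F+Jh\|+\tfrac12\|h\|^2\le\mu-\frac{G(h)}{2\mu},\qquad G(h):=\mu^2-\|F+Jh\|^2-\mu\|h\|^2. \tag{2.2}$$

Write

$$a_i:=(u_i^TF)^2,\quad w_i:=1+\mu/\sigma_i^2,\quad A_s:=\sum_{i\le s}a_i,\quad B_s:=\sum_{i\le s}w_ia_i.$$

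The Levenberg-Marquardt correction $-(H+\mu I)^{-1}g$ maximizes $G$, with value $\sum a_i/w_i$. For the spectral correction,

$$G(\lambda\Delta x^{(s)})=2\lambda A_s-\lambda^2B_s. \tag{2.3}$$

If $A_s>0$, the maximum $A_s^2/B_s$ is attained at $\lambda=A_s/B_s<1$. We read $0/0$ as $0$.

**Lemma 2.1.** *Let $a_i\ge0$ and $0<w_1\le\dots\le w_r\le Ww_1$, where $W\ge4$. Then*

$$\sum_{i\le r}\frac{a_i}{w_i}\le\Big(\frac32+\frac12\ln\frac W4\Big)\max_{s\le r}\frac{A_s^2}{B_s}. \tag{2.4}$$

*No smaller factor is valid for all $r$.*

*Proof.* Omit the terms with $a_i=0$. By homogeneity, assume that $1\le w_i\le W$ and that the maximum is $1$. Put $A:=A_r$. Since $A^2\le B_r\le WA$, we have $A':=W-A\ge0$.

Let $w(t):=w_s$ on $(A_{s-1},A_s]$ and $B(t):=\int_0^tw$. From $B(A_s)\ge A_s^2$ and $1\le w\le W$ we obtain

$$B(t)\ge B_*(t):=\max\{t,\ t^2,\ Wt-AA'\},\qquad 0\le t\le A.$$

Note that $B_*(0)=0$. With $w_*:=B_*'$,

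$$\int_0^A\Big(\frac1w-\frac1{w_*}\Big)\le\int_0^A\frac{w_*-w}{w^2}\le0,$$

because $w^{-2}$ is a nonnegative combination of the indicator functions of the intervals $[0,A_s]$.

It remains to bound $I:=\int_0^A1/w_*$. We use $t^2-(Wt-AA')=(t-A)(t-A')$.

- If $A\le A'$, then $I\le1+\frac12\ln(W/2)$, which is below the factor in (2.4).
- If $1\le A'<A$, then $I=2+\frac12\ln A'-2A'/W$. The maximum, at $A'=W/4$, is that factor.
- If $A'<1$, then $I=(W-A')(1+A')/W\le2-2/W$. This is the preceding expression at $A'=1$.

For sharpness, take $w_1=A_1=1$, let $A_1,\dots,A_{r-1}$ increase geometrically to $W/4$, and put $A_r=3W/4$. For $s\ge2$ put $w_s=A_s+A_{s-1}$. Then $B_s=A_s^2$ for all $s$, and the left side of (2.4) tends to the stated factor as $r\to\infty$. ◊

*Remark.* Take $w_i=\sigma_i^{-2}$, and let $\kappa\ge2$ bound the ratio of the nonzero singular values. If $g\neq0$, some spectral correction makes an angle with $-g$ whose squared cosine is at least $1/(\frac32+\ln\frac\kappa2)$. For the untruncated correction, the Kantorovič inequality gives only the order $\kappa^{-2}$.

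## 3. Convergence Results

**Theorem 3.1.** *Let $(F,x_0)\in\mathcal F(\varepsilon)$. Each method below converges to a zero of $F$, with $\|F(x_{k+1})\|\le(1-\rho)\|F(x_k)\|$. Methods* b)–d) *use spectral corrections.*

a) *For the Levenberg-Marquardt correction of* § 2, *$\rho=\varepsilon^2/4$.*

b) *If $s$ maximizes $A_s^2/B_s$ and $\lambda=A_s/B_s$, then $\rho=3\varepsilon^2/(24+16\ln(1/\varepsilon))$.*

c) *If $s$ is the number of $\sigma_i>\varepsilon\sigma_1/2$ and $\lambda=A_s/B_s$, then $\rho=3\varepsilon^4/64$.*

d) *Start each step at $s=\operatorname{rank}J$ and try the factors $\lambda=1,\frac12,\dots$ not below $\varepsilon^2/10$. Accept a step which lowers $\|F\|$ by at least $\lambda A_s/(2\mu)$. If there is none, lower $s$ by one and repeat. Then $\rho=3\varepsilon^4/80$.*

*Proof.* By induction the iterates stay in the initial level set. There $\sum\sigma_i^2a_i\ge\varepsilon^2\mu^2$ and $1/w_i\ge\sigma_i^2/2$. With (2.2) this gives the standard estimate a).

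Let $r$ be the rank in c). The discarded singular values are at most $\varepsilon/2$, so

$$\sum_{i\le r}a_i/w_i\ge\tfrac38\varepsilon^2\mu^2,\qquad w_r/w_1\le4/\varepsilon^2.$$

Now b) follows from Lemma 2.1, and c) from $A_r^2/B_r\ge(w_1/w_r)\sum_{i\le r}a_i/w_i$.

For d), let $r$ count the $\sigma_i>\varepsilon/2$. Then $A_r\ge\frac34\varepsilon^2\mu^2$ and $A_r/B_r\ge\varepsilon^2/5$. By (2.2) and (2.3), every $\lambda\le A_r/B_r$ is acceptable at rank $r$. Hence a step with $s\ge r$ and $\lambda\ge\varepsilon^2/10$ is taken, which gives the rate.

In a)–c) we have $G(h)\ge0$, so the step $h$ has length at most $\sqrt\mu$. These lengths are summable, and the iterates converge. In d) the same holds if one also rejects steps longer than $\sqrt\mu$, which we take as part of that method. This rejects no step with $\lambda\le A_s/B_s$, so the rate is unaffected. ◊

## 4. Systems with Prescribed Normal Equations

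The next lemma lets us prescribe $H$ and $g$ almost independently. It rests on flat tori in the unit sphere whose curvature is bounded independently of the dimension. Such tori are due to Gromov [9] (see also Petrunin [13]).

Fix a smooth odd function $\zeta$ with $0\le\zeta'\le1$, equal to the identity on $[-5,5]$ and constant on $[6,\infty)$.

**Lemma 4.1.** *Let $t:\mathbb R^d\to\mathbb R$ and $y:\mathbb R^d\to\mathbb R^l$ have derivatives $b:=\operatorname{grad}t$ and $Y:=y'$ which are bounded by $L$ and $L$-Lipschitz. Suppose that $\|b\|\ge a>0$ everywhere and $t(x_0)=4$.*

*Then there are a constant $C_L$, depending only on $L$, and a system in $\mathcal F(a/C_L)$ of dimension at most $\max(d,Cl^2)$. The system depends only on its first $d$ unknowns and satisfies $\|F\|=|\zeta(t)|/C_L$. Wherever $t>2$ we have $\|F\|>\frac12\|F(x_0)\|$ and, in these unknowns,*

$$H=\|F\|^2(Y^TY+bb^T),\qquad g=\|F\|^2\vartheta b. \tag{4.1}$$

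*Here $0\le\vartheta\le\frac12$, and $\vartheta=0$ if $t\ge6$.*

*Proof.* By [1] there is a list $\Omega$ of $O(l^2)$ vectors in $\{\pm1\}^l$ whose coordinates are unbiased and 4-wise independent under the uniform distribution. Put

$$U(y):=|\Omega|^{-1/2}\big(e^{i\omega^Ty}\big)_{\omega\in\Omega}.$$

The mean of $\omega^Tv$ is $0$, its second moment is $\|v\|^2$, and its fourth moment is at most $3\|v\|^4$. Consequently

$$\|U\|=1,\quad U^*U'v=0,\quad\|U'v\|=\|v\|,\quad\|U''(v,v')\|\le\sqrt3\,\|v\|\,\|v'\|.$$

Choose a smooth real function $\theta$, with bounded first and second derivatives, such that $\theta'^2=1-(\zeta'/\zeta)^2$ on $[2,\infty)$. Then $\gamma:=\zeta e^{i\theta}$ is bounded together with two derivatives, and $|\gamma'|=\zeta$ on $[2,\infty)$. Define

$$F(x):=\gamma(t(x))\,U(y(x))/C_L,$$

and separate real and imaginary parts. Assumption I holds for large $C_L$. Differentiation gives

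$$C_L^2H=|\gamma'|^2bb^T+\zeta^2Y^TY,\qquad C_L^2g=\zeta\zeta'b.$$

This is (4.1) with $\vartheta=\zeta'/\zeta$. On the level set $|t|\le4$ we have $\zeta'=1$, which proves II.

Finally, make the system square by adding zero equations or idle unknowns. The corrections have no component in the idle unknowns. ◊

In all applications $L$ is an absolute constant. Thus $a=C_L\varepsilon$ is a constant multiple of $\varepsilon$.

## 5. Selection of the Pseudo-Rank by Column Pivoting

**Theorem 5.1.** *There is an $\varepsilon_0>0$ with the following property. For every sufficiently large $m$, the class $\mathcal F(\varepsilon_0)$ contains a system of dimension $O(m^2)$, depending on $m+1$ unknowns, on which every run with pivoting corrections costs at least $e^{\sqrt m/3}$ steps.*

One unknown $w$ would suffice to solve the system, but its column is always selected last. Every correction that moves $w$ also moves exponentially far along the tangent of a helical valley.

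*Proof.* 1) *A variant of Kahan's matrix with bounded norm.* Let $q>0$ satisfy $q^2=1-m^{-1/2}$. Let $B$ be the upper triangular Toeplitz $(m,m)$-matrix with symbol $(q-z)/(1-qz)$. Thus $B_{ii}=q$, and for $j>i$

$$B_{ij}=-(1-q^2)q^{j-i-1},\qquad (B^{-1})_{ij}=(1-q^2)q^{-(j-i)-1}.$$

Summing geometric series gives $BB^T=I-(1-q^2)pp^T$ with $p_i=q^{m-i}$. Hence $\|B\|\le1$. For $s<m$, the first $s$ rows of $B$ have smallest singular value at least $\sqrt{1-q^2}=m^{-1/4}$.

Put $K:=B\operatorname{diag}(e^{-2j/m})$. For large $m$ we have $K_{kk}\ge1/8$. For $j=k+l>k$,

$$\sum_{i\ge k}K_{ij}^2\le e^{-4j/m}\Big(q^2+\frac lm\Big)\le K_{kk}^2\,e^{-4l/m}\Big(1+\frac{2l}m\Big)\le e^{-2/m}K_{kk}^2. \tag{5.1}$$

Let $u:=K^{-T}e_3$ and $R:=\|u\|$. Then $u_1=u_2=0$ and

$$R\ge(B^{-1})_{3m}\ge m^{-1/2}e^{(m-2)/(2\sqrt m)}. \tag{5.2}$$

2) *The system.* Let $\eta:=m^{-2}$. For $\xi\in\mathbb R^m$ define

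$$z(\xi):=K\big(\xi+\eta(\cos\xi_3,\sin\xi_3,0,\dots,0)^T\big),\qquad A(\xi):=\eta\Big(\sqrt{1+z_1^2+z_2^2}+\frac{\xi_3}R\Big).$$

The derivative $Z:=z'$ differs from $K$ only in the entries $(1,3)$ and $(2,3)$, by a vector of norm at most $\eta$. Since $\xi_3=u^Tz$,

$$\operatorname{grad}A=Z^T\beta,\qquad\text{where}\quad\|\beta\|\le2\eta,\quad u^T\beta=\eta R.$$

Apply Lemma 4.1 with $x=(\xi,w)$, $x_0=0$, $a=1/20$ and

$$t:=4+A(\xi)-A(0)-w/20,\qquad y:=\big(z(\xi),\ A(\xi)+w/20\big).$$

This gives a system in $\mathcal F(\varepsilon_0)$ with $\varepsilon_0$ independent of $m$. The mixed terms in (4.1) cancel:

$$Y^TY+bb^T=\begin{bmatrix}Z^T(I+2\beta\beta^T)Z&0\\0&1/200\end{bmatrix}. \tag{5.3}$$

3) *The corrections where $t>2$.* The matrix $Z$ is upper triangular. The distance of its column $k$ from the span of the first $k-1$ columns is $K_{kk}$. By (5.1), each later column has distance at most $e^{-1/(2m)}K_{kk}$ from that span, for large $m$.

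The factor $I+2\beta\beta^T$ multiplies these distances by numbers in $[1,1+4\eta^2]$. The column of $w$ is orthogonal to the others and has length $200^{-1/2}<1/8$. Therefore the pivot order is $\xi_1,\dots,\xi_m,w$.

For $s<m$, equation (2.1) prescribes the first $s$ components of

$$(I+2\beta\beta^T)Z\,\Delta\xi=-\vartheta\beta.$$

The corresponding rows have smallest singular value at least $e^{-2}(1-\eta)m^{-1/4}-16\eta^2$. Hence

$$\|\Delta\xi\|\le1,\qquad\Delta w=0\qquad(s<m). \tag{5.4}$$

For $s\ge m$, put $\vartheta':=\vartheta/(1+2\|\beta\|^2)\ge\vartheta/2$. Then

$$Z\Delta\xi=-\vartheta'\beta,\qquad\Delta\xi_3=-\vartheta'\eta R,\qquad\Delta w\in\{0,10\vartheta\}. \tag{5.5}$$

4) *The length of a step.* At a point with $t\ge6$ all corrections vanish, so a run that reaches one before halving the residual has infinite cost. Consider therefore a step with $t<6$ at both ends, starting from a point with

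$$|\xi_3|\le R,\qquad0\le w\le1. \tag{5.6}$$

These inequalities imply $t>3$.

Suppose $s\ge m$, and let $\delta:=\lambda|\Delta\xi_3|$. By (5.5), both ends satisfy $|\xi_3|\le2R$ and $w\le6$. Thus $t<6$ implies $\|(z_1,z_2)\|\le3/\eta$ at both ends.

The change of $z$ equals $\lambda Z\Delta\xi+\eta K(r_1,r_2,0,\dots,0)^T$. Here $(r_1,r_2)$ is the linearization error of $(\cos,\sin)$ over a distance $\delta$, and has norm at least $\delta-2$. The leading $(2,2)$-block of $K$ has smallest singular value at least $1/2$. Hence

$$\tfrac12\eta(\delta-2)\le6/\eta+\eta,\qquad\text{so}\qquad\delta\le13m^4.$$

By (5.5), $w$ increases by at most $20\delta/(\eta R)\le260m^6/R$. By (5.4), the same bounds on the changes of $\xi_3$ and $w$ hold for $s<m$.

Consequently (5.6) persists for all $k\le R/(260m^6)$. By (5.2) this number exceeds $e^{\sqrt m/3}$ for large $m$. ◊

*Remark.* Where $t>2$, the nonzero pivots differ by a factor below $15$, so they give no warning of the difficulty. The stationary region $t\ge6$ lies outside the initial level set. Methods a) and b) of Theorem 3.1 halve the residual in a number of steps bounded independently of $m$.

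## 6. Arbitrary Selection of the Spectral Rank

**Theorem 6.1.** *For every sufficiently small $\varepsilon$, the class $\mathcal F(\varepsilon)$ contains a system, of dimension polynomial in $1/\varepsilon$, on which every run with spectral corrections costs at least $c\,\varepsilon^{-2}\ln(1/\varepsilon)$ steps.*

We arrange about $\varepsilon^{-2}$ subproblems in sequence. The idea of a chain that must be traversed in order is taken from [5]. Our chain has a uniformly bounded gradient, which keeps the term $bb^T$ in (4.1) small.

**a) A Chain of Subproblems.** The variables are $v\in\mathbb R$ and $X_1,\dots,X_M\in\mathbb R^N$. Put $r_j:=\|X_j\|$. Fix smooth nonnegative functions as follows.

- $\Psi$ is nonincreasing, with $\Psi=1$ on $[0,1]$ and $\Psi=0$ on $[2,\infty)$.
- $\Theta$ is nonincreasing and constant near $0$, with $\Theta'\le-1$ on $[1,4]$ and $\Theta=0$ on $[5,\infty)$.
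- $\chi$ and $\kappa$ have compact support in $(-2,3)$, with $\chi=1$ and $\kappa'=1$ on $[-1,2]$.

Put $L_0:=1+\max|\chi'|\max\Theta+\max|\kappa'|$. Choose $P$ with $P(0)=0$, $0\le P'\le L_0$ and $|P''|\le C$. We require $P'=0$ on the intervals $[5j,5j+1]$, $1\le j\le M$, and $P'=L_0$ outside the intervals $[5j-1,5j+2]$.

Let $\delta(X)$ be the distance from $X$ to the convex set $\{r_1,\dots,r_M\le3\}$. Put $E:=\delta^2/2$ for $\delta\le1$ and $E:=\delta-\frac12$ otherwise. If $\pi$ is the projection onto that set, then $\operatorname{grad}E=(X-\pi X)/\max(1,\delta)$. This gradient is bounded by $1$ and is $1$-Lipschitz. Define

$$f(v,X):=E(X)-P(v)-\sum_{j=1}^M\big[\chi(v-5j)\Theta(r_j)+\kappa(v-5j)\Psi(r_j)\big].$$

At most one term of the sum is present at any $v$. Hence $\operatorname{grad}f$ is bounded by an absolute constant $S\ge1$ and is $C$-Lipschitz. Moreover $f\ge-C(1+\max(v,0))$, and

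$$\operatorname{grad}_{X_j}f=\alpha_jX_j\quad\text{with}\quad0\le\alpha_j\le C. \tag{6.1}$$

We claim that $\|\operatorname{grad}f\|\ge1$ everywhere. Outside the intervals $[5j-1,5j+2]$ we have $\partial_vf\le-1$. Inside the $j$-th one,

$$\partial_vf=-P'(v)-\Psi(r_j). \tag{6.2}$$

This settles the case $r_j\le1$. For $1\le r_j\le4$ use $\Theta'\le-1$. For $r_j\ge4$ use $\|\operatorname{grad}E\|=1$. No cancellation occurs, since all contributions to (6.1) are nonnegative.

Fix $p\in\mathbb R^N$ with $\|p\|=3$. Apply Lemma 4.1 with

$$x=a(v,X),\qquad x_0=a(0,p,\dots,p),\qquad t=4+a^2f,\qquad y=Dx.$$

Here $D$ is positive diagonal. The entry of $D^2$ is $d_0:=S$ for $v$, and $d_i\le S$ for the $i$-th coordinate of every $X_j$. Take $M=\lfloor c/a^2\rfloor$, with $c$ so small that $t>2$ whenever $v\le5M+1$.

**Lemma 6.2.** *Suppose that a run has the following properties as long as $t>2$.*

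(i) *Each step changes $v$ by less than $1$, and leaves fixed every coordinate in which the partial derivative of $f$ vanishes.*

(ii) *If $X_j=p$ at some iterate, then $r_j\ge2$ at the next $K$ iterates.*

*Then its cost is at least $MK$.*

*Proof.* Let $k_j$ be the first index with $v>5j-2$. At this index $v<5j-1$. Also $X_j=p$, because $\alpha_j$ has been zero until then.

During the next $K$ steps, a step starting below $5j$ ends below $5j+1$. A step starting in $[5j,5j+1]$ leaves $v$ fixed, by (6.2) and (ii). Thus $v\le5j+1$ up to the index $k_j+K$, and $k_{j+1}>k_j+K$. It follows that $v\le5M+1$ up to the index $MK$. ◊

**b) Proof of Theorem 6.1.** Choose

$$N:=\lfloor\log_{16}(1/a)\rfloor,\qquad d_i:=S4^{-i},\qquad p:=3N^{-1/2}(1,\dots,1).$$

Write $b=\sum_{i=0}^Nb_i$ according to the eigenspaces of $D^2$. We have $\|b\|\le Sa$ and $d_N^2\ge a$.

1) We show that every spectral correction has the form

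$$\Delta x=-\vartheta\sum_ic_ib_i,\qquad|c_i-\theta_i/d_i|\le Ca,\quad\theta_i\in\{0,1\}. \tag{6.3}$$

The span $V$ of the $b_i$ is invariant under $\hat H:=D^2+bb^T$, and $\hat H=D^2$ on $V^\perp$. By Weyl's inequalities, $\hat H|_V$ has exactly one eigenvalue in $[d_i,d_i+\|b\|^2]$ for each $b_i\ne0$.

This eigenvalue differs from $d_i$. Indeed, if $\hat Hh=d_ih$ with $h\in V$, the $i$-th component gives $b^Th=0$. Then $h$ is a multiple of $b_i$, and so $h=0$. These eigenvalues of $\hat H$ are therefore simple, and all other eigenvectors are orthogonal to $b$.

Hence, however ties are broken, there is an index set $I$ with

$$\Delta x=-\vartheta\sum_{l\in I}\frac1{2\pi\mathrm i}\oint_{|z-d_l|=d_l/2}\frac{(z-\hat H)^{-1}b}{z}\,dz.$$

By the Sherman-Morrison formula,

$$(z-\hat H)^{-1}b=\frac1{1-\phi(z)}\sum_i\frac{b_i}{z-d_i},\qquad\phi(z):=\sum_i\frac{\|b_i\|^2}{z-d_i}.$$

On the $l$-th circle we have $|z|\ge d_l/2$ and $|z-d_i|\ge d_l/4$ for all $i$. Thus $|\phi|\le4\|b\|^2/d_l\le\frac12$.

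Replacing $\phi$ by $0$ gives $c_i=1/d_i$ for $i\in I$ and $c_i=0$ otherwise. The error in each $c_i$ is at most $\sum_l32\|b\|^2/d_l^2\le Ca$. This proves (6.3), and with it property (i).

2) By (6.1) and (6.3), a step multiplies the $i$-th coordinate of $X_j$ by $1-\tau_i$, where

$$|\tau_i-\theta_i\tau4^i|\le Ca,\qquad\tau:=\lambda\vartheta\alpha_j/S\ge0.$$

The quantity $m_i:=\min(1,|X_{ji}|/p_i)$ decreases by at most $T(\tau_i)$, where $T(u):=\max(0,1-|1-u|)$. The function $T$ is $1$-Lipschitz, satisfies $T(u)\le u$ for $u\ge0$, and vanishes for $u\ge2$. Hence

$$\sum_iT(\tau_i)\le2\big(1+\tfrac14+\tfrac1{16}+\cdots\big)+CNa\le3.$$

After $k$ steps from $X_j=p$ we therefore have

$$r_j\ge\frac3N\sum_im_i\ge3-\frac{9k}N.$$

So (ii) holds with $K=\lfloor N/9\rfloor$, and Lemma 6.2 completes the proof. ◊

## 7. A-priori and A-posteriori Selection of the Spectral Rank

Both rules of [8] retain the highest rank that passes a test. We first bound the cost of retaining it.

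**Theorem 7.1.** *For every sufficiently small $\varepsilon$, the class $\mathcal F(\varepsilon)$ contains systems of dimension polynomial in $1/\varepsilon$ on which, respectively,*

a) *every untruncated run costs at least $c\,\varepsilon^{-3}$ steps;*

b) *every monotone untruncated run costs at least $c\,\varepsilon^{-4}$ steps.*

*During these steps all nonzero singular values of $J$ are at least $4\varepsilon$.*

*Proof.* In both parts $y=Dx$ with $D\ge2aI$. Where $t>2$, formula (4.1) then bounds the nonzero singular values below by $4a/C_L=4\varepsilon$. The untruncated correction is

$$\Delta x=-\vartheta\,\frac{D^{-2}b}{1+b^TD^{-2}b}. \tag{7.1}$$

a) We combine the chain of § 6 with the classical Chebyshev argument (compare [11]). Put $W:=1/(4a^2)$, $K:=\lfloor\sqrt W/10\rfloor$ and $N:=K+1$.

Let $w_1,\dots,w_N$ be the extremal points of the Chebyshev polynomial $T_K$ transplanted to $[1,W]$, and let $\ell_i$ be their Lagrange polynomials. The signs of the $\ell_i(0)$ alternate, so

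$$\Lambda:=\sum_i|\ell_i(0)|=T_K\Big(\frac{W+1}{W-1}\Big)\le\Big(\frac{\sqrt W+1}{\sqrt W-1}\Big)^K\le\frac32.$$

Choose $d_i:=1/w_i$ and $p_i^2:=9|\ell_i(0)|/\Lambda$. Property (i) follows from (7.1).

By (6.1) and (7.1), at most $K$ steps from $X_j=p$ lead to $X_{ji}=Q(w_i)p_i$, where $Q$ is a polynomial with $\deg Q\le K$ and $Q(0)=1$. By interpolation and the Cauchy-Schwarz inequality,

$$1\le\sum_i|\ell_i(0)|\,|Q(w_i)|\le\Lambda r_j/3.$$

Thus $r_j\ge2$, and Lemma 6.2 gives the cost $MK\ge c/a^3$.

b) 1) *The system.* Put $\delta:=a^2$ and $V:=1/(8\delta^2)$. Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,\frac14)$ and equal to $1$ on $[\frac1{16},\frac3{16}]$. Put $\eta:=1/(48\max|\psi'|)<1/12$.

Let $h(X):=\|X\|^2/2$ for $\|X\|\le3/\delta$, continued linearly in $\|X\|$ as a $C^1$ function. Define

$$f(v,X):=-v+h(X)-\eta\sum_{j=-1}^{\lceil8V\rceil}\psi(v-j/8)\,\zeta(X_j),\qquad X_j\in\mathbb R.$$

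At most two terms of the sum are present at any $v$. Apply Lemma 4.1 with

$$x=(w,\delta v,\delta X),\qquad x_0=0,\qquad t=4-aw+\delta^2f,\qquad D=\operatorname{diag}(1,2a,\dots,2a).$$

By (7.1), each step has a parameter $0\le\tau\le1/(8a^2)$ such that $aw$ increases by $4\delta^2\tau$ and $(v,X)$ changes by $-\tau\operatorname{grad}f$. By the choice of $\eta$, the increase of $v$ lies in $[\frac34\tau,\frac54\tau]$. Therefore $aw\le6\delta^2v$ and

$$t\ge4+\delta^2\big(h(X)-7v-1\big). \tag{7.2}$$

Consider an iterate $x_k$ with $v_k\le V$. Then $t(x_k)>3$. Monotonicity gives $t\le4$ up to and including $x_{k+1}$. By (7.2), $\delta^2h\le2$ at all these iterates, so they lie in the quadratic range of $h$.

2) *The gradient in $X$ stays away from zero.* Choose $j$ with $v_k-j/8\in[\frac1{16},\frac3{16}]$, and let $l$ be the first index with $v_l>j/8$. Then $X_j=0$ at the index $l$, and

$$\sum_{l\le i<k}\tau_i\le\tfrac43(v_k-v_l)\le\tfrac14.$$

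Each of these steps replaces $X_j$ by $(1-\tau_i)X_j$ plus a number in $[0,\eta\tau_i]$. Hence $0\le X_j\le\eta/4$ at the index $k$.

The vector $Z:=\operatorname{grad}_Xf$ at $x_k$ has the component $X_j-\eta$, so $\|Z\|\ge\frac34\eta$. Since $\|X-Z\|\le2\eta$, it follows that $\|X\|\le4\|Z\|$.

3) *The step is short.* Suppose $\tau=\tau_k\ge8$. Then $\|X-\tau Z\|\ge(\tau-4)\|Z\|$, so $h$ increases by at least $\frac12\tau(\tau-8)\|Z\|^2$. The other terms of $t/\delta^2$ decrease by at most $6\tau+2$. Monotonicity requires

$$\tfrac12\tau(\tau-8)\big(\tfrac34\eta\big)^2\le6\tau+2.$$

Thus $\tau\le C$, and at least $cV\ge c/a^4$ steps are needed before $v$ exceeds $V$. ◊

The spectral form of the *a-priori rule* retains the $\sigma_i>e\sigma_1$. The spectral form of the *a-posteriori rule* starts each step at $s=\operatorname{rank}J$ and tries $\lambda=1,\frac12,\dots,\lambda_{\min}$. With the residual test, it accepts a trial that reduces $\|F\|$, and lowers the rank only if there is none.

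**Corollary 7.2.** *Let $\varepsilon$ be sufficiently small, and let $e$ and $\lambda_{\min}$ depend on $\varepsilon$ only. On $\mathcal F(\varepsilon)$, the a-priori rule has worst-case cost at least $c\,\varepsilon^{-3}$ for any damping, and at least $c\,\varepsilon^{-4}$ for any monotone damping. The a-posteriori rule with the residual test has worst-case cost at least $c\,\varepsilon^{-4}$.*

*Proof.* If $e<\varepsilon$, the a-priori rule does not truncate during the steps counted in Theorem 7.1. If $e\ge\varepsilon$, it never moves on the system $F(x)=\operatorname{diag}(1,\varepsilon)x$ with $x_0=(0,1/\varepsilon)$.

Suppose $\lambda_{\min}<16\varepsilon^2$. In Theorem 7.1 b), the weights of § 2 satisfy $w_i\le1/(8\varepsilon^2)$. By (2.2) and (2.3), the untruncated trial with $\lambda_{\min}$ reduces $\|F\|$. So the rank is not lowered, and the theorem applies.

Suppose $\lambda_{\min}\ge16\varepsilon^2$. Let $h(u):=u^2/2$ for $|u|\le\frac12$, continued linearly as a $C^1$ function. Take

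$$F(\xi_1,\xi_2):=\big(\tfrac12-\varepsilon\xi_1+h(\xi_2),\ 0\big),\qquad x_0:=(0,\varepsilon).$$

This system belongs to $\mathcal F(\varepsilon)$ and has rank one. All trial points have the form $x_0+\tau(\varepsilon,-\varepsilon)$ with $\tau\ge4$. The first component of $F$ is convex in $\tau$ and has equal values at $\tau=0$ and $\tau=4$. Hence every trial is rejected. ◊

## Conclusion

Under the assumptions (1.3), no choice of ranks and damping factors in $(0,1]$ attains the worst-case bound of the Levenberg-Marquardt method. With unscaled column pivoting, the loss is not bounded by any polynomial in the dimension. With the singular value decomposition, the optimal order is $\varepsilon^{-2}\log(1/\varepsilon)$. It is attained by maximizing $A_s^2/B_s$, which requires no additional function evaluation. The exact order of the a-priori rule with nonmonotone damping, between $\varepsilon^{-3}$ and $\varepsilon^{-4}$, is not determined here.
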